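# One Reduction for the Complexity of IBM Models 3–5

Claude

*Autonomous unpublished manuscript*

## Abstract

Udupa and Maji (2006) showed that alignment, training and decoding are intractable for IBM translation Models 3–5. We derive all their hardness results from one construction: a sentence pair whose possible alignments are the computations of a Boolean circuit, all equally likely. The only external result needed is the Cook–Levin theorem. The proof treats the three models together, and all its parameter tables are probability distributions.

## 1 Introduction

A statistical translation system scores an English translation $\mathbf e=e_1\dots e_l$ of a French sentence $\mathbf f=f_1\dots f_m$ by $P(\mathbf f|\mathbf e)P(\mathbf e)$, the product of a translation model and a language model. In the IBM models (Brown et al., 1993), the first factor is a sum over *alignments* $\mathbf a:\{1,\dots,m\}\to\{0,\dots,l\}$. Position $0$ holds the *null word* $e_0$, and the *fertility* $\phi_i$ counts the French positions sent to $i$. Five tasks arise.

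- **Viterbi Alignment:** maximize $P(\mathbf f,\mathbf a|\mathbf e)$ over $\mathbf a$.
- **Expectation Evaluation:** compute the expected counts used in EM training.
- **Conditional Probability:** compute $P(\mathbf f|\mathbf e)=\sum_{\mathbf a}P(\mathbf f,\mathbf a|\mathbf e)$.
- **Exact Decoding:** maximize $P(\mathbf f|\mathbf e)P(\mathbf e)$ over $\mathbf e$.
- **Relaxed Decoding:** maximize $P(\mathbf f,\mathbf a|\mathbf e)P(\mathbf e)$ over $(\mathbf e,\mathbf a)$.

Knight (1999) proved decoding NP-hard under a bigram language model. Udupa and Maji (2006) then classified all five tasks for Models 3, 4 and 5:

1. Viterbi Alignment is NP-hard.
2. Expectation Evaluation is #P-complete.
3. Conditional Probability is #P-complete.
4. Exact Decoding is #P-hard.
5. Relaxed Decoding is NP-hard, even with a uniform language model.

DeNero and Klein (2008) obtained related results for phrase alignment. Fleming et al. (2015) showed that, for Model 3, it is hard even to find an alignment or relaxed decoding that resembles an optimal one.

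To our knowledge, the original proof is the only earlier one covering all five statements. It uses nine reductions from three problems: set cover, the permanent, and comparison of permanents. It therefore depends on Valiant's (1979) theorem and on a reduction attributed to a personal communication. It is written for Model 3 with unnormalized weights, and the extension to Models 4 and 5 is asserted without details.

We replace those reductions by one construction, which needs no permanents. Several ingredients are borrowed. Treating English words as sets of French words goes back to Knight. Cancelling factorials in the fertility table, and confining a decoder to two sentences, are devices of Udupa and Maji. Lemma 2 is a circuit version of a familiar encoding of satisfiability as exact cover (see Bartlett, 2025, §4.3.7). Counting by binary search is the standard argument for $\mathbf P^{\mathbf{PP}}=\mathbf P^{\#\mathbf P}$.

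Section 2 fixes the definitions, Section 3 gives the proof, and Sections 4 and 5 comment on it.

## 2 Problem Definition

Model parameters are part of the input and are rational numbers written in binary. A maximization task asks for a maximizer. We prove NP-hardness by many-one reduction to the question whether the maximum is positive, which is answered by scoring any maximizer. For #P-hardness we use polynomial-time Turing reductions.

Functions in #P take integer values. As usual, we regard a rational-valued function as being in #P if it becomes a #P function when multiplied by a positive integer computable in polynomial time.

### 2.1 Models 3, 4 and 5

The three models of Brown et al. share the form

$$
P(\mathbf f,\mathbf a|\mathbf e)=\nu(\phi_0)\prod_{i=1}^{l}\kappa(\phi_i)\,\mathtt n(\phi_i|e_i)\prod_{j=1}^{m}\mathtt t(f_j|e_{a_j})\prod_{j:\,a_j\ne0}d_j. \tag{1}
$$

Here $\mathtt n$ is the fertility table, $\mathtt t$ is the lexicon, and

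$$\nu(\phi)=\binom{m-\phi}{\phi}p_0^{\,m-2\phi}p_1^{\,\phi},\qquad p_0+p_1=1,$$

with $\nu(\phi)=0$ if $2\phi>m$. The factor $\kappa(\phi)$ is $\phi!$ in Model 3 and $1$ in Models 4 and 5. The *distortion* $d_j$ is the conditional probability of an integer *outcome* that describes where $f_j$ is placed. Write $i=a_j$.

- **Model 3.** The outcome is $j$, in the range $1,\dots,m$.
- **Model 4.** The leftmost word aligned to $e_i$ is its *head*. For a head, the outcome is $j$ minus the rounded-up mean French position of the preceding non-null English word of positive fertility (minus $0$ if there is none). Its range is $1-m,\dots,m$. For a non-head, the outcome is the distance from the previous word aligned to $e_i$, in the range $1,\dots,m$.
- **Model 5.** The words aligned to $e_1,e_2,\dots$ are placed in turn, each group from left to right, and those aligned to $e_0$ come last. A vacant position is *permitted* if it follows the group's earlier words and leaves enough vacancies on its right for the group's later words. The outcome is the rank of $j$ among the $M\le m$ permitted positions. Its distribution is conditioned on $M$ and has range $1,\dots,M$.

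Models 4 and 5 have separate tables for heads and non-heads, both conditioned on a word class of $f_j$. The remaining conditioning variables play no role here.

### 2.2 Expectation Evaluation

Fix a parameter, and let $h(\mathbf a)$ be its exponent in (1). Its *count* is

$$c=\sum_{\mathbf a}P(\mathbf a|\mathbf f,\mathbf e)\,h(\mathbf a).$$

There are five kinds: the lexicon counts $c(f|e)$, the fertility counts $c(\phi|e)$, the distortion counts, and the counts $c(0)$ and $c(1)$ of $p_0$ and $p_1$.

Udupa and Maji prove completeness for the *unnormalized* counts $c\cdot P(\mathbf f|\mathbf e)$, and statement 2 is meant in that sense. We prove hardness for both versions of each kind.

### 2.3 Circuits

A circuit $C$ is an acyclic network of gates joined by wires, each wire leading from one gate to one other. It has $q\ge1$ input gates, and every other gate has one or two incoming wires. We may assume that the output gate $o$ copies a single incoming wire $w$ and has no outgoing wire. Let $N$ be the number of $x\in\{0,1\}^q$ with $C(x)=1$.

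We use the Cook–Levin theorem in its circuit form (Arora and Barak, 2009, Chapters 6 and 17): *deciding whether $N>0$ is NP-hard, and computing $N$ is #P-hard.*

## 3 Main Results

Fix any one of the three models and a circuit $C$.

### 3.1 The Construction

The French sentence $\mathbf f$ lists the gates and wires of $C$ once each, in any order, and ends with a full stop. Its length $m$ is at least $4$.

The English words are the *rows* of the gates' truth tables, with different gates having different rows. A row of $g$ assigns bits to the incoming wires of $g$ and the resulting bit to $g$. An input gate has two rows, one for each bit. For a row $r$ of $g$, let $S(r)$ consist of

- the gate $g$,
- the incoming wires to which $r$ assigns $0$, and
- all outgoing wires of $g$, if $r$ assigns $1$ to $g$.

Call the rows of the output gate $\mathsf{yes}$ and $\mathsf{no}$, so that $S(\mathsf{yes})=\{o\}$ and $S(\mathsf{no})=\{o,w\}$. **The row $\mathsf{yes}$ serves as the null word.** The other rows form the ordinary vocabulary.

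Put $\varepsilon=1/(2m)$ and $p_0=p_1=1/2$. For each ordinary word $r$, set

$$\mathtt t(f|r)=\varepsilon\quad\text{for } f\in S(r),\qquad\quad \mathtt n(\phi|r)=\varepsilon/\kappa(\phi)\quad\text{for }\phi\in\{0,|S(r)|\}.$$

For the null word, set

$$\mathtt t(\text{full stop}\,|\,\mathsf{yes})=\varepsilon,\qquad\quad \mathtt t(o|\mathsf{yes})=\varepsilon^2\,\nu(1)/\nu(2).$$

Since $\nu(1)/\nu(2)=\frac{m-1}{(m-2)(m-3)}\le\frac32$, each of these distributions has mass less than $1$ so far. Put the remainder on a French word absent from $\mathbf f$, or on fertility $m+1$, as appropriate.

Each distortion distribution has at most $2m$ outcomes. Give probability $\varepsilon$ to all but the largest, which takes the remainder. This rule ignores $i$ and $l$, so it serves for every English length. The whole construction takes polynomial time.

Call an alignment *clean* if it sends the full stop to position $0$ and, apart from the full stop, each position $i\ge0$ receives either nothing or exactly $S(e_i)$.

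**Lemma 1.** *For every English sentence $\mathbf e$ of length $l$, the probability $P(\mathbf f,\mathbf a|\mathbf e)$ equals $W_l=\nu(1)\,\varepsilon^{\,l+2m-1}$ if $\mathbf a$ is clean, and $0$ otherwise.*

**Proof:** Suppose the probability is positive. By the lexicon, the full stop goes to position $0$, and all other words sent to $i$ lie in $S(e_i)$. Their number is $0$ or $|S(e_i)|$: for $i\ge1$ by the fertility table, and for $i=0$ because $|S(\mathsf{yes})|=1$. So $\mathbf a$ is clean.

Now let $\mathbf a$ be clean. As $a_m=0$, no distortion outcome is the largest in its range. In Models 3 and 4, the outcome is at most $j<m$. In Model 5, position $m$ is a vacancy to the right of $j$ that the current group does not use, so the next vacancy after $j$ is also permitted. Hence every $d_j$ equals $\varepsilon$.

If the null word receives only the full stop, (1) is therefore $\nu(1)\,\varepsilon^l\,\varepsilon^m\,\varepsilon^{m-1}=W_l$. If it also receives $o$, then $\nu(2)\,\mathtt t(o|\mathsf{yes})$ replaces $\nu(1)$ and the two factors $\varepsilon$ belonging to $o$. The product is unchanged. ■

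For an input $x$, let $R_x$ be the set of rows used when $C$ is evaluated on $x$. This set determines $x$. It contains $\mathsf{yes}$ if $C(x)=1$, and $\mathsf{no}$ otherwise.

**Lemma 2.** *Let $R$ be a set of rows. The sets $S(r)$, $r\in R$, partition the gates and wires if and only if $R=R_x$ for some $x$.*

**Proof:** The gates are each covered once exactly when $R$ has one row per gate. In that case, consider a wire from $g$ to $g'$. Let $\alpha$ be the bit of $g$ in its row, and $\beta$ the bit of the wire in the row of $g'$. The wire is covered $\alpha+(1-\beta)$ times, which is once exactly when $\alpha=\beta$. So we have a partition exactly when the rows agree along every wire, that is, when they form an evaluation of $C$. ■

Let the English sentence $\mathbf u$ list, once each, all rows except $\mathsf{yes}$ and $\mathsf{no}$, and let $L$ be its length. Let $\mathbf v$ be $\mathbf u$ followed by $\mathsf{no}$.

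A clean alignment is a partition as in Lemma 2, together with a choice of one occurrence of each of its rows among $e_0,\dots,e_l$. Thus the clean alignments for $\mathbf v$ correspond one-to-one to all inputs, and those for $\mathbf u$ to the accepted inputs. By Lemma 1,

$$
P(\mathbf f|\mathbf u)=N\,W_L,\qquad\qquad P(\mathbf f|\mathbf v)=2^q\,\varepsilon\,W_L. \tag{2}
$$

### 3.2 Viterbi Alignment

By (2), the best alignment of $(\mathbf f,\mathbf u)$ has positive probability if and only if $N>0$.

**Theorem 1.** *Viterbi Alignment is NP-hard for Models 3–5.*

### 3.3 Conditional Probability

Hardness follows from $N=P(\mathbf f|\mathbf u)/W_L$. The upper bound is routine.

**Lemma 3.** *$P(\mathbf f|\mathbf e)$ and the unnormalized counts are in #P.*

**Proof:** Each has the form $\sum_{\mathbf a}P(\mathbf f,\mathbf a|\mathbf e)h(\mathbf a)$, with $h=1$ for $P(\mathbf f|\mathbf e)$. For an arbitrary instance, let $D$ be the product of the denominators of its parameters. Expression (1) is an integer times at most $l+3m$ parameters. So $z(\mathbf a)=D^{l+3m}P(\mathbf f,\mathbf a|\mathbf e)h(\mathbf a)$ is a nonnegative integer computable in polynomial time. The sum $\sum_{\mathbf a}z(\mathbf a)$ counts the pairs $(\mathbf a,y)$ with $y$ an integer and $1\le y\le z(\mathbf a)$. These pairs have polynomial length and can be checked in polynomial time. ■

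**Theorem 2.** *Conditional Probability is #P-complete for Models 3–5.*

### 3.4 Expectation Evaluation

**Lemma 4.** *$N$ can be computed in polynomial time from the counts of any one kind for $(\mathbf f,\mathbf v)$, normalized or not.*

**Proof:** By (2) we know $P(\mathbf f|\mathbf v)$, so it suffices to treat normalized counts. By Lemmas 1 and 2, an alignment drawn from $P(\mathbf a|\mathbf f,\mathbf v)$ encodes a uniformly random input. With probability $\rho=N/2^q$ that input is accepted. Then $o$ goes to the null word, $\phi_0=2$, and $\mathsf{no}$ receives nothing. Otherwise $\phi_0=1$ and $\mathsf{no}$ receives $\{o,w\}$. Hence

$$c(o|\mathsf{no})=c(2|\mathsf{no})=1-\rho,\qquad c(1)=1+\rho,\qquad c(0)=m-2-2\rho.$$

In Model 3, the distortion count linking the positions of $o$ and $\mathsf{no}$ is also $1-\rho$. In Models 4 and 5, give $o$ a word class of its own. The polynomially many distortion counts for that class then sum to $1-\rho$. This sum comes from the head table if we list $o$ before $w$ in $\mathbf f$, and from the non-head table otherwise, so either table suffices. In every case we recover $\rho$, and hence $N$. ■

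Together with Lemma 3, this gives:

**Theorem 3.** *Expectation Evaluation is #P-complete for Models 3–5, for each kind of count.*

### 3.5 Exact Decoding

**Lemma 5.** *For any integer $0\le k\le 2^q$, one call to an exact decoder decides whether $N>k$.*

**Proof:** The words of $\mathbf v$ are distinct. So a bigram model can emit $\mathbf u$ deterministically and then make a single random choice: end the sentence, or emit $\mathsf{no}$ and end it. Choose the odds so that

$$P(\mathbf u):P(\mathbf v)\;=\;2^q\varepsilon:\left(k+\tfrac12\right).$$

By (2), the scores of $\mathbf u$ and $\mathbf v$ are in the ratio $N:(k+\frac12)$. The score of $\mathbf v$ is positive, and all sentences other than these two score $0$. The decoder therefore returns $\mathbf u$ exactly when $N>k$. ■

Binary search now finds $N$ with at most $q+1$ calls.

**Theorem 4.** *Exact Decoding is #P-hard for Models 3–5, even with a bigram language model.*

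### 3.6 Relaxed Decoding

Remove $\mathsf{no}$ from the vocabulary, and let the language model be uniform on the sentences of length $L$. If $N>0$, some alignment for $\mathbf u$ has positive score. Conversely, by Lemmas 1 and 2, any pair $(\mathbf e,\mathbf a)$ of positive score yields a set $R_x$ that avoids $\mathsf{no}$, and then $C(x)=1$. So the optimum is positive if and only if $N>0$.

The argument uses only $P(\mathbf u)>0$. It applies equally if "uniform" means equal weight on all sentences of length at most $L$, or on all sentences.

**Theorem 5.** *Relaxed Decoding is NP-hard for Models 3–5, even with a uniform language model.*

## 4 Discussion

Three features let one construction do all the work. First, existence and counting are both hard for circuits. Existence is easy for perfect matchings, so a proof based on the permanent needs a second source for its NP-hardness results. Second, a circuit has exactly $2^q$ computations, so $P(\mathbf f|\mathbf v)$ is known in advance. It normalizes the counts and gives the decoder a reference value, which removes the need to compare two unknown permanents. Third, the full stop keeps one position vacant throughout. This makes distortion constant in all three models, including Model 5, whose distributions change as positions fill up.

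Udupa and Maji asked whether approximation methods for covering problems and permanents carry over to these tasks. Equation (2) limits what is possible for unrestricted parameters. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm approximates the Viterbi score or $P(\mathbf f|\mathbf e)$ within any multiplicative factor, since it would distinguish zero from nonzero.

Theorems 1 and 5 do not, however, depend on instances whose optimum is zero. Keep $\mathsf{no}$ in the vocabulary, and move half of $\mathtt t(o|\mathsf{no})$ to the absent French word. Rejected inputs then weigh half as much as accepted ones. A Viterbi alignment for $\mathbf v$, or a relaxed decoding over sentences of length $L+1$, now always has positive score, and it encodes an accepted input whenever one exists.

## 5 Conclusions

Alignments in IBM Models 3–5 can represent the evaluation of a circuit on a uniformly random input. Maximizing over them decides satisfiability, and summing over them counts satisfying inputs. All five hardness results of Udupa and Maji follow from this representation.
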